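# Tiered Hiring under Algorithmic Monoculture: Tight Limits on Gains and Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how applicants' preferences over firms affect hiring when all firms screen with one algorithmic score. In the model of Baek, Bastani and Chen, dividing the firms into two prestige tiers improves equilibrium welfare when interview outcomes are perfectly correlated, and their numerical experiments suggest the same for independent outcomes. We show that with independent outcomes tiers can *lower* welfare, and we determine by how much. For any tiers, any score distribution and any pure equilibria, welfare without tiers is at most $\Gamma=1.1654\ldots$ times welfare with tiers, plus the interview capacity of three firms. The factor $\Gamma$ cannot be reduced, even for two tiers and with any constant in place of three.

We then determine what tiers can guarantee. For correlated outcomes, we give the exact worst-case pure Price of Anarchy of every tier structure. It is $1+(1+o(1))\log_2k/(2k)$ for $k$ equal tiers of at least two firms each, and $1+\Theta(1/k)$ for a pyramid of $k$ tiers. For independent outcomes, $k$ equal tiers have worst-case relative loss $\Theta(\log k/k)$, up to the capacity of one firm.

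## 1 Introduction

Employers who buy the same screening tool see the same applicants at the top of their lists. An applicant can accept only one offer, so a firm must weigh an applicant's score against the competition for that applicant. Baek, Bastani and Chen (2025), henceforth BBC, model this choice as a game among $N$ firms with limited interview capacity. A score is the probability of passing an interview, and welfare is the mass of applicants hired.

Applicants often agree that some employers are better than others, and this agreement can coordinate the market. A less attractive firm expects to lose any contest with a more attractive one, so it looks elsewhere. BBC study this effect with two *tiers* of firms. They prove that tiers improve welfare when an applicant's interview outcomes are perfectly correlated. When outcomes are independent, their numerical comparisons also favor tiers.

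This paper asks how far those conclusions can be strengthened:

1. Do tiers always help under independent outcomes? If not, how much harm can they do?
2. How close to the optimum can tiers bring the market, whatever the score distribution?

### 1.1 Summary of Results

All results concern pure Nash equilibria (NE). We write $c$ for the capacity of one firm.

**Tiers can reduce hiring.** We give a market with eight firms and independent outcomes in which every NE without tiers leaves about 6% of applicants unemployed. With two tiers, every NE leaves about 19% unemployed (Proposition 3.1).

**The largest possible loss.** Under independent outcomes, for any number and sizes of tiers,
$$\mathrm{SW}_{\text{non-tiered}}\le\Gamma\cdot\mathrm{SW}_{\text{tiered}}+3c,$$
where $\Gamma=1.1654\ldots$ is an explicit algebraic number. No smaller factor works, even if $3c$ is replaced by any fixed multiple of $c$ (Theorem 3.2). When one firm's capacity is negligible next to total hiring, tiers can therefore eliminate about 14.2% of hires, and no more.

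**Price of Anarchy under correlated outcomes.** We give an exact formula for the worst case of every tier structure (Theorem 4.1). Two tiers cannot guarantee a ratio below $3/2-1/N$. With $k$ equal tiers of at least two firms, the ratio is $1+(1+o(1))\log_2k/(2k)$. Tier sizes proportional to $1,2,\dots,k$ guarantee $1+1/k$ for $k\ge4$, and no $k<N$ tiers guarantee less than $1+1/(4k)$ (Corollary 4.2).

**Price of Anarchy under independent outcomes.** Up to an additive $c$, the worst-case relative loss of $k$ equal tiers is $\Theta(\log k/k)$ (Theorem 4.3).

### 1.2 Implications

**Tiers can create congestion.** Lower-tier firms avoid the applicants pursued by the upper tier, and then crowd one another on the rest. This happens in equilibrium, where every firm knows the others' strategies. Revealing congestion information does not remove the loss.

**The shape of the hierarchy matters.** Under correlated outcomes, fine distinctions are worth most among the best firms. A pyramid saves a logarithmic factor in worst-case loss over the same number of equal tiers.

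### 1.3 Related Work

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) and Peng and Garg (2023) compare shared evaluations with independent ones. Kleinberg, Sinanaj and Tardos (2026) prove a tight Price of Anarchy of 2 when firms choose a source of advice and then hire in random order. They also ask about welfare loss in other models of monoculture.

The closest work is BBC, from which we take the model, its two-tier extension and the construction of equilibria from utility levels. Their Theorem 4.5 shows that the Price of Anarchy tends to 1 as $c\to0$ or $N\to\infty$, with the other parameter and the distribution fixed. Our bounds are uniform over distributions. Our counterexample is consistent with their computations, but shows that their welfare comparison (Proposition 6.4) does not extend to independent outcomes.

**Equal sharing.** Without tiers, the game belongs to a well-studied family. Vetta (2002) gives a general bound of 2. The value $2-1/N$, which is the one-tier case of our formula, is known for related covering games (Gairing, 2009; Nakajima, 2026). The project game of Kleinberg and Oren (2011) has payoffs of the same form as the independent scheme, with one project per player. They show that favoring some players over others can restore optimality.

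**Priorities.** The idea of ordering players to improve welfare also appears in Marden and Wierman (2013). Ackermann et al. (2008) study congestion games with priorities, and Bilò and Vinci (2023) find tight bounds for affine costs in terms of the number of priority classes. We know of no earlier sharp comparison of tiered with non-tiered equilibria in the hiring game, or of its Price of Anarchy as a function of tier sizes.

## 2 Model

A unit mass of applicants has scores $s\in[0,1]$, with distribution $\mu$ and a positive density. Each of $N$ firms interviews a finite union of score intervals of mass at most $c\in(0,1]$.

**Interview and hiring process.** An applicant with score $s$ passes an interview, and receives an offer, with probability $s$. Outcomes across firms are either identical ($\theta=\mathrm{corr}$) or independent ($\theta=\mathrm{indep}$). The probability of being hired after $m\ge1$ interviews is
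$$w_m(s)=s\quad(\mathrm{corr}),\qquad w_m(s)=1-(1-s)^m\quad(\mathrm{indep}),$$
and $w_0=0$. Let $d_m=w_m-w_{m-1}$ and $U_m=w_m/m$. The marginal values $d_m$ are nonincreasing in $m$.

**Tiers.** The firms form tiers of sizes $N_1,\dots,N_k$, with tier 1 the most preferred. An applicant accepts a uniformly random offer from the best tier that makes one. The *non-tiered* market has $k=1$, and BBC's extension has $k=2$.

**Utility and social welfare.** Let $n_j(s)$ be the number of tier-$j$ firms that interview $s$. Put $M_j=n_1+\dots+n_j$ and $M=M_k$. Each of these $n_j$ firms hires the applicant with probability
$$\frac{w_{M_j}-w_{M_{j-1}}}{n_j}=\frac{d_{M_{j-1}+1}+\dots+d_{M_j}}{n_j}.\tag{1}$$
We call these marginal values tier $j$'s *block*, so each firm earns the average of its tier's block. Firms maximize their mass of hires. Social welfare is $\mathrm{SW}=\int w_{M(s)}(s)\,d\mu$.

**Solution concepts.** A pure NE always exists (Appendix A.1). Let $\mathrm{SW}_{\max}$ be the supremum of welfare over feasible profiles, which does not depend on the tiers. The *Price of Anarchy* is the supremum of $\mathrm{SW}_{\max}/\mathrm{SW}(\mathbf f)$ over pure equilibria $\mathbf f$.

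## 3 Welfare Loss from Tiers

Throughout this section, $\theta=\mathrm{indep}$. We first explain the loss through an example.

Take eight firms with $c=1/4$, and suppose all scores are close to $3/4$. Without tiers, the firms spread out. Every applicant gets two interviews and is hired with probability $15/16$.

Now put three firms in an upper tier. They interview three quarters of the applicants, once each. A lower-tier firm hires one of those applicants with probability at most $\frac34\cdot\frac14=0.1875$. On the remaining quarter, it earns at least $U_5(3/4)>0.199$, even if all five lower-tier firms are there. So all five go there, and most of their interviews add almost nothing to welfare.

**Proposition 3.1.** *Let $(N_1,N_2)=(3,5)$ and $c=1/4$, and let $\mu$ put mass at least $1-\eta$ within distance $\eta$ of $3/4$. As $\eta\to0$, every non-tiered NE has welfare $\frac{15}{16}+O(\eta)$, and every tiered NE has welfare $\frac{13}{16}-4^{-6}+O(\eta)$.*

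### 3.1 The Worst Case

One might expect more tiers or more varied scores to allow a much larger loss. In fact, it suffices to adjust the common score in this example. Let $q_*=0.27568\ldots$ be the real root of $q^3+2q^2+3q=1$, and define
$$\Gamma=\frac{4(1+q_*)}{3+5q_*}=1.16542\ldots.$$

**Theorem 3.2.** *Let $\theta=\mathrm{indep}$.*

1. *For any $\mu$, $c$ and tier sizes, every tiered NE $\mathbf f$ and every non-tiered NE $\mathbf g$ of the same $N$ firms satisfy*
$$\mathrm{SW}(\mathbf g)\le\Gamma\,\mathrm{SW}(\mathbf f)+3c.$$
2. *For all $\Gamma'<\Gamma$ and $C\ge0$, there is a two-tier instance in which all such $\mathbf f,\mathbf g$ satisfy $\mathrm{SW}(\mathbf g)>\Gamma'\,\mathrm{SW}(\mathbf f)+Cc$.*

The proof compares an applicant who loses interviews under tiers with one who gains them. After we discard the applicants of three firms, equilibrium forces one of two things. Either the gaining applicant has the lower score, or their extra interviews come in blocks that exclude their first and most valuable interview. Each alternative limits the waste, and the first determines $\Gamma$.

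## 4 Price of Anarchy

We now compare tiered equilibria with the centralized optimum.

### 4.1 Correlated Outcomes

Let $\mathrm{PoA}^*(N_1,\dots,N_k)$ be the supremum of the Price of Anarchy over all $\mu$ and $c$ when $\theta=\mathrm{corr}$.

Suppose that tier $j$ interviews each of its applicants $m_j$ times. It wastes a fraction $1-1/m_j$ of its capacity. Its firms accept this only if scores fall by a factor of $m_j$ below their applicants, which makes all higher tiers relatively more productive. The worst case balances these two effects.

**Theorem 4.1.** *For all tier sizes,*
$$\mathrm{PoA}^*(N_1,\dots,N_k)=1+\max_{m_j\in\{1,\dots,N_j\}}\ \frac{\sum_{j=1}^kN_j\,(1-1/m_j)}{\sum_{j=1}^kN_j\prod_{i>j}m_i}.\tag{2}$$

The formula gives $2-1/N$ for one tier and $1$ for a strict ranking of the firms. The next result describes the range between them.

**Corollary 4.2.**

1. *For $k$ equal tiers of at least two firms each,*
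$$1+(1-o(1))\frac{\log_2k}{2k}\le\mathrm{PoA}^*\le1+\frac{2+\log_2k}{2k},$$
*where $o(1)\to0$ as $k\to\infty$.*
2. *For any $k<N$ tiers, $\mathrm{PoA}^*\ge1+1/(4k)$. For any two tiers, $\mathrm{PoA}^*\ge3/2-1/N$.*
3. *If $k\ge4$ and $N_j=jn$ for an integer $n\ge1$, then $\mathrm{PoA}^*\le1+1/k$.*

### 4.2 Independent Outcomes

Here several tiers may interview the same applicant, so the market does not separate into score ranges. Equal tiers nevertheless achieve the same order of efficiency.

**Theorem 4.3.** *Let $\theta=\mathrm{indep}$, with $k$ tiers of $n$ firms each. Every NE $\mathbf f$ satisfies*
$$\mathrm{SW}_{\max}\le\Big(1+\frac{2+\ln k}{k}\Big)\mathrm{SW}(\mathbf f)+c.$$
*Conversely, for every sufficiently large $k$ and every $C\ge0$, there are $n,\mu,c$ and an NE $\mathbf f$ with*
$$\mathrm{SW}_{\max}>\Big(1+\frac{\ln k}{6k}\Big)\mathrm{SW}(\mathbf f)+Cc.$$

In particular, up to the additive term, the harm described in Section 3 vanishes as the number of equal tiers grows.

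## 5 Conclusion and Discussion

Under independent outcomes, two tiers can be substantially worse than none, and $\Gamma$ is the exact limit of this effect for small firms. A fine hierarchy of equal tiers makes a market of small firms nearly efficient under either scheme, for every score distribution. We close with three limitations.

**Large firms.** The additive terms in Theorems 3.2 and 4.3 matter when total hiring is comparable to one firm's interview capacity. We do not know whether the term $3c$ can be removed. We also have not determined the leading constant in Theorem 4.3.

**Score distributions.** Our lower bounds use densities concentrated near finitely many scores. The losses may be smaller for a particular distribution, such as the uniform one.

**Common preferences.** All applicants agree on the tiers. It would be interesting to know how much disagreement the guarantees of Section 4 tolerate.

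## Appendix A. Proofs of Main Results

We ignore sets of applicants of measure zero throughout.

### A.1 Equilibrium Preliminaries

**Cutoffs.** Let $v_i(s)$ be what firm $i$ would earn from interviewing $s$, given the other strategies. This function is piecewise continuous. By exchanging small intervals, a strategy is a best response exactly when there is a *cutoff* $t_i\ge0$ such that:

- $v_i\ge t_i$ on the firm's interview set, and $v_i\le t_i$ off it;
- the firm uses its full capacity if $t_i>0$.

If a tier-$j$ firm does not interview $s$, then (1) gives
$$v_i(s)\ge d_{M_j(s)+1}(s)\ge d_{M(s)+1}(s).\tag{3}$$
Under independent outcomes, $v_i>0$ on $(0,1)$, so every firm uses its full capacity in an NE.

**Level equilibria.** This construction follows BBC's Propositions 3.1 and 6.3. Fix levels $H_1,\dots,H_k>0$. Recursively, let $n_j(s)$ be the largest block length at most $N_j$ whose average (1) is at least $H_j$, or zero if there is none. These are step functions that do not depend on $\mu$.

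Suppose $\int n_j\,d\mu=N_jc$ for every $j$. Split each interval on which $n_j$ is constant into $N_j$ pieces of equal mass, and assign $n_j$ firms to each piece cyclically. Every firm then has mass $c$ and cutoff $H_j$, so the profile is an NE.

For a given $\mu$, the intermediate value theorem supplies such levels one tier at a time. The exception is when the applicants with $d_{M_{j-1}+1}>0$ have mass at most $c$. In that case all firms of tier $j$ interview all of them. Hence an NE always exists.

The next lemma lets us describe examples with finitely many scores.

**Lemma A.1.** *Fix levels, and scores $\sigma_1,\dots,\sigma_{k+1}\in(0,1)$ near each of which all $n_j$ are constant. Suppose the matrix $(n_j(\sigma_i))_{i,j\le k}$ is invertible, and that weights $x_i>0$ satisfy $\sum_{i\le k+1}n_j(\sigma_i)x_i=N_j$ for all $j$. Then there are instances with continuous positive densities in which these levels define an NE, and for which $\mu/c$ converges weakly to $\sum_ix_i\delta_{\sigma_i}$.*

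*Proof.* Replace each atom by a narrow continuous bump, and add a constant density $\eta$. By invertibility, changing $x_1,\dots,x_k$ by $O(\eta)$ restores the $k$ equations. The total mass is at least 1, since $n_1\le N_1$. Let $c$ be its reciprocal, normalize, and let $\eta$ and the bump widths tend to zero. ∎

### A.2 Proof of Proposition 3.1 and Theorem 3.2(2)

Fix $q\in(0,q_*)$ and an integer $n\ge1$. Let $s_0=1-q$, $(N_1,N_2)=(3n,5n)$ and $c=1/(4n)$. Suppose $B=[s_0-\eta,s_0+\eta]$ has mass at least $1-\eta$. The identity
$$1+q+q^2+q^3+q^4-5q=(1-q)(1-3q-2q^2-q^3)\tag{4}$$
gives $U_5(s_0)>d_2(s_0)$. Take $\eta$ small enough that, for all $s,s'\in B$ and $1\le m<N$,
$$U_5(s)>d_2(s')\quad\text{and}\quad U_m(s)>U_{m+1}(s').$$

In a non-tiered NE, interview counts on $B$ differ by at most one. Otherwise some firm could profitably move from applicants with a high count to applicants with a low count. The mean count on $B$ is $2+O(\eta)$, so welfare is $w_2(s_0)+O(\eta)$.

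The same argument applies to tier 1 of a tiered NE, whose mean count is $3/4+O(\eta)$. Thus tier 1 leaves a set $F\subset B$ of mass $1/4+O(\eta)$ untouched, and interviews $B\setminus F$ once. A tier-2 firm that interviews part of $B\setminus F$ earns at most $d_2$ there. It must therefore interview every $s\in F$ with $n_2(s)\le4$.

If $n=1$, each tier-2 firm consequently interviews either all of $F$ or none of $B\setminus F$. In both cases it interviews all but $O(\eta)$ of $F$. Welfare is then $(3w_1(s_0)+w_5(s_0))/4+O(\eta)$. Taking $q=1/4$ proves Proposition 3.1.

For general $n$, either tier 2 avoids $B\setminus F$, or all but mass $c$ of $F$ has $n_2\ge5$. In both cases tier 2 spends at most $5c+O(\eta)$ of its capacity outside $F$. Its mean count on $F$ is at most $5+O(\eta)$. Since $w_m$ is concave in $m$,
$$\mathrm{SW}(\mathbf f)\le\tfrac14\big(3w_1(s_0)+w_5(s_0)\big)+5c+O(\eta).$$
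By (4),
$$\frac{4w_2(s_0)}{3w_1(s_0)+w_5(s_0)}=\frac{4(1+q)}{4+q+q^2+q^3+q^4}\longrightarrow\Gamma\quad\text{as }q\uparrow q_*.$$
Choose $q$ close to $q_*$, then $n$ large, and then $\eta$ small. ∎

### A.3 Proof of Theorem 3.2(1)

Write $\gamma=\Gamma-1=(1-q_*)/(3+5q_*)$, so $\gamma>0.165$ and $1/\gamma<6.05$. We first prove an inequality for geometric sums. We use it to compare two applicants, and then apply that comparison to the equilibria.

**Lemma A.2.** *Let $0<q<1$ and $S_i=(1-q^i)/(1-q)$. For integers $0\le m<M$ and $K=M-m$, at least one of the following holds:*
$$\frac{S_m}{S_M}-\frac mM\le\gamma\Big(1+\frac K{Mq}\Big),\tag{I}$$
$$S_m\le\Big(\frac mM+\gamma\Big)S_M+\gamma K.\tag{II}$$

*Proof.* The case $m=0$ is immediate. We treat the tight case next.

*Case $(m,M)=(2,5)$.* At $q=q_*$ we have $S_5=5q_*$ by (4), and both (I) and (II) are equalities. For $q\ge q_*$, the right side of (II) minus the left side has derivative
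$$(0.4+\gamma)(1+2q+3q^2+4q^3)-1>0.565\cdot1.86-1>0,$$
so (II) holds. For $q\le q_*$, the left side of (I) has derivative at least $-2q/(1-q^5)>-0.6$. The right side has derivative $-3\gamma/(5q^2)<-1$. So (I) holds.

Decreasing $\gamma$ strengthens both inequalities. In all remaining cases we prove them with $\gamma=0.165$.

*Case $m=1$.* For $M\ge6$, the right side of (II) is at least $1/M+\gamma M>1$. For $M\le5$, put $\kappa=1-1/M$. Since $S_M(1-\kappa q)=1-q^M+qS_M/M\ge1$, the left side of (I) is at most $\kappa(1-q)$. Now (I) follows from
$$\kappa(1-q-\gamma/q)\le0.8(1-2\sqrt\gamma)<\gamma.$$

*Case $(m,M)=(2,3)$.* The left side of (I) is at most $(1-q^2)/3$. So it suffices that $q^2+0.165/q\ge0.505$. By AM–GM, this sum is at least $3(0.0825)^{2/3}>0.56$.

*Case $(m,M)=(2,4)$.* Inequality (I) is equivalent to
$$0.165-0.67q+0.165q^2+1.33q^3\ge0.$$
This polynomial is convex on $[0,1]$. At $q=0.37$, its value exceeds $0.007$ and its slope has absolute value below $0.002$. It is therefore positive on $[0,1]$.

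*Case $m=2$, $M\ge6$.* The right side of (II) is at least $(2/M+\gamma)S_3+\gamma(M-2)$. This increases with the integer $M\ge6$, because $2S_3/(M(M+1))\le1/7<\gamma$. At $M=6$ it exceeds $1+q$ by at least $0.498q^2-0.502q+0.158$. This quadratic has negative discriminant, so it is positive.

*Case $m\ge3$.* We prove (II). Put $x=q^{m/3}$, $\lambda=3K/m$ and $S=1+x+x^2$. Bernoulli's inequality gives $m(1-q)\ge3(1-x)$, and hence $K/S_m\ge\lambda/S$. By concavity and monotonicity in $\lambda$,
$$\frac{S_M}{S_m}=\frac{1-x^{3+\lambda}}{1-x^3}\ge1+x^3\min\{1,\lambda/3\}.$$
After dividing (II) by $S_m$, it therefore suffices to show
$$1\le\Big(\frac3{\lambda+3}+\gamma\Big)\big(1+x^3\min\{1,\lambda/3\}\big)+\frac{\gamma\lambda}S.\tag{5}$$

For $\lambda\le3$, (5) rearranges to
$$\frac1{\lambda+3}-\frac\gamma\lambda\le\Big(\frac1{\lambda+3}+\frac\gamma3\Big)x^3+\frac\gamma S.$$
By Cauchy–Schwarz, the left side is at most $(1-\sqrt\gamma)^2/3<0.118$. The right side is at least $0.22x^3+0.165/S$, which is convex on $[0,1]$. At $x=0.425$, its value exceeds $0.119$ and its slope has absolute value below $0.001$. So it exceeds $0.118$ throughout.

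For $\lambda\ge3$ and $x\le1/2$, the right side of (5) has derivative in $\lambda$ at least $0.165/1.75-1.125/12>0$. The claim follows from the case $\lambda=3$.

For $\lambda\ge3$ and $x\ge1/2$, we have $1+x^3\ge0.61S$. Indeed, the difference is convex on $[1/2,1]$, with value $0.0071$ and slope $0.006$ at $x=0.7$. By AM–GM, the right side of (5) is at least
$$2\sqrt{\frac{3\gamma(1+x^3)}S}+\gamma(1+x^3)-\frac{3\gamma}S\ge2\sqrt{0.30195}+0.1856-0.2829>1.\qquad∎$$

**Lemma A.3.** *Let $\theta=\mathrm{indep}$ and $h,\ell\in(0,1)$. Take integers $1\le a<b$ and $0\le m<M$, and put $y=d_{a+1}(h)$. Define*
$$G=\frac{w_b(h)-\Gamma w_a(h)}{b-a},\qquad R=\frac{\Gamma w_M(\ell)-w_m(\ell)}{M-m}.$$
*Then $G\le R$ in each of the following cases:*

1. *$\ell\le h$ and $U_M(\ell)\ge y$.*
2. *$\ell\ge h$, $m\ge1$, $w_M(\ell)-\ell\ge(M-1)y$ and $U_{m+1}(\ell)\le U_b(h)$.*

*Proof.* Write $p=1-h$, $r=p^a$, $L=b-a$ and $K=M-m$. Then $y=hr$, $r\le p$ and $G\le y$.

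**Case 1.** Let $\xi=\max\{r,1-\gamma/r\}$. We show that $G\le\xi y\le R$.

Consider the continuous function $\Phi(x)=(1-x)\sum_{i=0}^{L-1}(x^i-\xi)^+$. Where exactly $J$ terms are positive, its derivative is $-J(x^{J-1}-\xi)\le0$. Hence $\Phi(p)\le\Phi(r)=(1-r)(1-\xi)$, and
$$L(G-\xi y)\le r\Phi(p)-\gamma(1-r)\le(1-r)\big(r(1-\xi)-\gamma\big)\le0.$$

Now put $q=1-\ell$, so that $w_i(\ell)=\ell S_i$. The hypotheses give $q\ge r$, $S_M\ge Mr$ and
$$\frac Ry\ge\frac MK\Big(\Gamma-\frac{S_m}{S_M}\Big).\tag{6}$$
Either alternative of Lemma A.2 then gives
$$\frac{S_m}{S_M}-\frac mM\le\gamma\Big(1+\frac K{Mr}\Big).$$
Substituting into (6) yields $R/y\ge1-\gamma/r$.

It remains to treat $\xi=r$, which means $\gamma\ge r(1-r)$. With $x=m/M$, we have $S_m/S_M\le\min\{1,x/r\}$. By (6), it suffices that
$$\Gamma-\min\{1,x/r\}\ge r(1-x).$$
This holds for $x\ge r$ and at $x=0$, and hence on $[0,r]$ by linearity.

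**Case 2.** Put $Z=U_b(h)$, $\delta=1-y/Z$, $V=w_m(\ell)-\ell$ and $T=w_M(\ell)-w_m(\ell)$.

The sequence $d_1(\ell),\dots,d_{m+1}(\ell)$ is convex, so its interior terms average at most its overall mean. Thus $V\le(m-1)U_{m+1}(\ell)\le(m-1)Z$. Together with $V+T\ge(M-1)y$, this gives
$$Ky\le T+\delta V.$$
Also $V\le(1-\ell)w_m(\ell)\le p\,w_m(\ell)$, so
$$KR=\gamma w_m(\ell)+\Gamma T\ge T+\gamma V/p.$$
If $\delta\le0$, then $R\ge y\ge G$. Otherwise $R/y\ge\min\{1,\gamma/(p\delta)\}$. It is then enough to prove $G/y\le\gamma/(p\delta)$, and we may assume $G>0$.

Let $u=p^{L-1}$ and $z=1-p^L$. Convexity of the marginal values of $h$ gives
$$\frac Gy\le\frac{1+u}2\Big(1-\frac{\gamma(1-r)}{rz}\Big),\qquad\frac Zy\le\frac{1/r+u}2.$$
With $\Psi=2/(p(1+u))=2/(2-h-z)$, the first bound reduces our task to proving
$$Q:=\frac{1-r}{rz}+\frac\Psi\delta\ge\frac1\gamma.$$
Let $\beta=1/r+u-2$. The second bound and $\delta>0$ give $\beta>0$ and $1/\delta\ge1+2/\beta$. Moreover, $(1-r)/r=\beta+1-u$ and $1-u\ge p(1-u)=z-h\ge0$. Applying AM–GM to $\beta/z+2\Psi/\beta$, we obtain
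$$Q\ge\Big(1-\frac hz\Big)+\Psi+\frac4{\sqrt{z(2-h-z)}}.$$

If $z\le0.38$, then $Q\ge1+4/\sqrt{0.6156}>6.09$. If $z\ge0.38$, use $\Psi\ge1+(h+z)/2$ and $\sqrt{z(2-h-z)}\le1-h/2$. The last term is then at least $4+2h$, so
$$Q\ge6+\frac z2+\frac hz\Big(\frac{5z}2-1\Big)\ge6+0.19-0.05.$$
In both cases $Q>6.05>1/\gamma$. ∎

**Proof of Theorem 3.2(1).** Let $M(s)$ and $m(s)$ be the interview counts under $\mathbf f$ and $\mathbf g$. Let $t$ and $Y$ be the smallest cutoffs in $\mathbf f$ and $\mathbf g$, respectively. Let $j^*$ be the first tier containing a firm whose cutoff in $\mathbf f$ is below $Y$, if there is one.

Let $E$ be the union of the interview sets of:

- a firm with cutoff $Y$ in $\mathbf g$;
- a firm with cutoff $t$ in $\mathbf f$;
- a tier-$j^*$ firm with cutoff below $Y$ in $\mathbf f$, if $j^*$ exists.

Then $\mu(E)\le3c$. Every block of $\mathbf f$ has average at least $t$, and $U_{m(s)}(s)\ge Y$ whenever $m(s)\ge1$. For $s\notin E$,
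$$U_{m(s)+1}(s)<Y\quad\text{and}\quad d_{M(s)+1}(s)\le t.\tag{7}$$
The first inequality is strict almost everywhere because each $U_i$ is strictly increasing. The second follows from (3).

Take $h,\ell\notin E$ with $a=M(h)<b=m(h)$ and $m=m(\ell)<M=M(\ell)$. We claim that Lemma A.3 applies.

First, $U_M(\ell)\le U_{m+1}(\ell)<Y$. Some block therefore has average below $Y$, and so $j^*$ exists. Write $P=M_{j^*-1}$.

Next, $P(h)\ge1$, and in particular $a\ge1$. Otherwise the selected tier-$j^*$ firm would earn at least $U_{a+1}(h)\ge U_b(h)\ge Y$ from $h$. It would then interview $h$, contradicting $h\notin E$.

By (7), $U_M(\ell)\ge t\ge d_{a+1}(h)$. So Case 1 applies if $\ell\le h$.

Suppose instead that $\ell>h$. Then $P(\ell)\ge1$, since otherwise a firm above tier $j^*$ that interviews $h$ would prefer $\ell$. All blocks above tier $j^*$ have average at least $Y$, so $U_{P(\ell)}(\ell)\ge Y$. By (7), $1\le P(\ell)\le m$. The values $d_{P(\ell)+1}(\ell),\dots,d_M(\ell)$ form whole blocks and average at least $t$. By monotonicity, so do $d_2(\ell),\dots,d_M(\ell)$. Finally, $U_{m+1}(\ell)<Y\le U_b(h)$. So Case 2 applies, and the claim is proved.

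We finish with a standard pricing argument. Let $\pi$ be the larger of zero and the supremum of $G$ over all $h\notin E$ with $M(h)<m(h)$. By (7), $\pi\le t$. By the claim and $R\ge0$, we have $\pi\le R$ for every $\ell\notin E$ with $m(\ell)<M(\ell)$. Therefore
$$\Delta(s):=w_{m(s)}(s)-\Gamma w_{M(s)}(s)-\pi\big(m(s)-M(s)\big)\le0\quad\text{for }s\notin E.$$
On $E$ we have $\pi(M-m)\le tM\le w_M$, so $\Delta\le1$. Both profiles use total capacity $Nc$. Hence
$$\mathrm{SW}(\mathbf g)-\Gamma\,\mathrm{SW}(\mathbf f)=\int\Delta\,d\mu\le3c.\qquad∎$$

### A.4 Proof of Theorem 4.1

*Upper bound.* Fix an NE. Let $\tau_j$ be the essential supremum of the scores with $M_j=0$, or zero if there are none. If $\tau_k=0$, everyone is interviewed and the NE is optimal. So assume $\tau_k>0$.

Every tier-$j$ firm has cutoff at least $\tau_j>0$. It therefore uses its full capacity, and only on applicants with $M_{j-1}=0$. Let $m_j$ be the largest value that $n_j$ takes on a set of positive mass. Those applicants have scores at most $\tau_{j-1}$ and at least $m_j\tau_j$, so $\tau_{j-1}\ge m_j\tau_j$. Thus
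$$\mathrm{SW}\ge c\sum_jN_j\tau_j\ge c\,\tau_k\sum_jN_j\prod_{i>j}m_i.$$

The interviewed applicants have mass $A\ge c\sum_jN_j/m_j$, and they are exactly those with scores above $\tau_k$. Any feasible profile reaches mass at most $Nc$. Hence
$$\mathrm{SW}_{\max}-\mathrm{SW}\le\tau_k(Nc-A)\le c\,\tau_k\sum_jN_j(1-1/m_j).$$
Dividing gives the upper bound in (2).

*Lower bound.* Fix $m_1,\dots,m_k$, and take $\lambda>1$ with $\lambda m_j<m_j+1$ for all $j$. Starting from a sufficiently small $H_k>0$, define
$$\sigma_j=\lambda m_jH_j,\qquad H_{j-1}=\lambda\sigma_j,\qquad\sigma_{k+1}=H_k/\lambda.$$
At these levels, scores near $\sigma_j$ get $m_j$ interviews from tier $j$ and no others. Scores near $\sigma_{k+1}$ get none. Apply Lemma A.1 with $x_j=N_j/m_j$ and $x_{k+1}=N$.

In the limit, $\mathrm{SW}/c=\lambda\sum_jN_jH_j$. Moving all duplicate interviews to distinct applicants near $\sigma_{k+1}$ increases this by $\sigma_{k+1}\sum_jN_j(1-1/m_j)$. As $\lambda\downarrow1$, we have $H_j/H_k\to\prod_{i>j}m_i$, which gives (2). ∎

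### A.5 Proof of Corollary 4.2

Write $z_j=\prod_{i>j}m_i$. We use $1-1/m\le\frac12\log_2m$, which holds for all positive integers $m$.

*Part 1.* Cancel the common tier size in (2). The numerator is at most $1+\frac12\log_2z_1$, and the denominator is at least $\max\{k,z_1\}$. Their ratio is largest at $z_1=k$, which gives the upper bound.

For the lower bound, take $m_j=2$ for $j\le J=\lfloor\log_2(k/\ln k)\rfloor$, and $m_j=1$ otherwise. The fraction in (2) is
$$\frac{J/2}{2^J-1+k-J}=(1-o(1))\frac{\log_2k}{2k}.$$

*Part 2.* Take $m_j=2$ for a largest tier and $m_j=1$ elsewhere. The numerator is at least $N/(2k)$, and the denominator is at most $2N$.

For two tiers with $N_2\ge2$, the choice $(m_1,m_2)=(N_1,2)$ gives the fraction $1/2-1/(2N_1+N_2)$. If $N_2=1$, the choice $(N_1,1)$ gives $1-2/N$. Both are at least $1/2-1/N$.

*Part 3.* Let $\lambda=1/(2\ln2)$, and cancel $n$ in (2). Since $m_j=z_{j-1}/z_j$ and $z_k=1$, the numerator is at most
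$$1+\lambda\sum_{j=2}^kj\ln\frac{z_{j-1}}{z_j}=1+2\lambda\ln z_1+\lambda\sum_{j=2}^{k-1}\ln z_j.$$
Subtract $1/k$ times the denominator, which is $1+\sum_{j<k}jz_j/k$. Maximizing separately over each $z_j>0$ bounds the difference by
$$2\lambda\ln\frac{2\lambda k}e+\lambda\sum_{j=2}^{k-1}\ln\frac{\lambda k}{ej}=\lambda\ln\frac{4k(\lambda k/e)^k}{k!}\le\lambda\ln\frac{4\sqrt k\,\lambda^k}{\sqrt{2\pi}},$$
where the last step is Stirling's bound. The quantity $4\sqrt k\lambda^k$ is below $2.2$ at $k=4$ and decreases thereafter. So the difference is negative. ∎

### A.6 Proof of Theorem 4.3

*Upper bound.* Let $y$ be the smallest cutoff in $\mathbf f$. Then $\mathrm{SW}(\mathbf f)\ge yknc$. By (3), $d_{M+1}\le y$ outside one firm's interview set. For any feasible profile with counts $m(s)$, we have $\int(m-M)\,d\mu\le0$. Its welfare therefore exceeds $\mathrm{SW}(\mathbf f)$ by at most
$$\int\big[w_m-w_M-y(m-M)\big]\,d\mu\le c+\int\sum_{i\le M(s)}\big(y-d_i(s)\big)^+\,d\mu.\tag{8}$$
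Call the last integral the *waste*. It is zero if $y=0$, so assume $y>0$.

Every block has average at least $y$. Hence all of an applicant's waste lies in their last nonempty block. Let $\rho(s)$ be that block's first value and $\alpha(s)$ its average, and call its interviews *final*. For $0\le d\le\rho$ we have $(y-d)^+\le y(1-d/\rho)$. So the waste per final interview is at most
$$y\Big(1-\frac\alpha\rho\Big)\le y\min\Big\{1,\ln\frac\rho\alpha\Big\}=y\int_\alpha^{\min\{\rho,e\alpha\}}\frac{dv}v.\tag{9}$$

We claim that, for every $v$, the final interviews with $\alpha<v<\rho$ have total mass at most $nc$. Only firms with cutoff below $v$ conduct such interviews. Let $j$ be the first tier containing such a firm, and let $A$ be the set of such firms in tier $j$. Let $F$ be the set of applicants with $\rho>v$ whose last block belongs to a later tier.

On $F$ we have $d_{M_j+1}\ge\rho>v$. By (3), every firm in $A$ interviews all of $F$, and none of those interviews is final. So the firms in $A$ contribute at most $n(c-\mu(F))$. Later tiers contribute at most $n\mu(F)$, since a block has length at most $n$. This proves the claim.

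By (9) and the claim, final interviews with $\alpha<ky$ account for waste at most
$$ync\int_y^{eky}\frac{dv}v\le\frac{1+\ln k}k\,\mathrm{SW}(\mathbf f).$$
Every other final interview accounts for at most $y\le\alpha/k$, for a total of at most $\mathrm{SW}(\mathbf f)/k$. Substituting into (8) proves the upper bound.

*Lower bound.* Let $k$ be large, $n\ge2$ and $y=(\ln k)^2/k$. Let $J$ be the largest integer with $3^Jy\le\sqrt y/2$, so $J=(1+o(1))\ln k/(2\ln3)$. Put $\varepsilon_i=3^{J+1-i}y$ for $1\le i\le J$. Choose scores $\sigma_{2J+1}>\dots>\sigma_{k+1}$ in the interval $(y(1-y/4),y)$.

Temporarily merge the first $J$ tiers, and give the merged tier level $3/4$. Give tier $J+i$ level $0.4\varepsilon_i$ for $1\le i\le J$. Give each tier $j>2J$ a level in $(\sigma_{j+1},\sigma_j)$. We use the following scores and weights.

| Score | Weight | Interviews at these levels |
|---|---|---|
| $1-y/4$ | $Jn/2$ | one from the merged tier |
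| $1-\varepsilon_i$, for $1\le i\le J$ | $n/2$ each | one from the merged tier, two from tier $J+i$ |
| $\sigma_j$, for $2J<j\le k$ | $n$ each | one from tier $j$ |
| $\sigma_{k+1}$ | $N$ | none |

To verify the last column, note that all levels exceed $y(1-y/4)$. Thus $d_2(1-y/4)$, $d_4(1-\varepsilon_i)$, $U_2(\sigma_j)$ and $d_2(\sigma_j)$ lie below every level. Also, each $\sigma_j$ lies below the levels of all tiers before $j$.

After one interview, a block of length $L$ on score $1-\varepsilon_i$ has average $\varepsilon_i(1-\varepsilon_i^L)/L$. This is below the levels of tiers $J+1,\dots,J+i-1$. It exceeds $0.4\varepsilon_i$ exactly when $L\le2$.

All these comparisons are strict, and the first three rows give a triangular system with nonzero diagonal. So Lemma A.1 applies.

Now undo the merger. The merged tier interviews each score in $[3/4,1]$ once. Assign these scores to the $Jn$ firms in consecutive intervals, with higher tiers receiving higher scores. A firm would earn at most $1/2$ on any score above its interval, and at most $s$ on a score $s$ below it. So each firm is best responding. Lower tiers are unaffected, and the profile is an NE.

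In the limit of Lemma A.1,
$$\mathrm{SW}/c\le Jn+kny=(1+o(1))kny.$$
The third interview of an applicant with score $1-\varepsilon_i$ adds at most $\varepsilon_i^2\le y/4$ to welfare. These interviews have total weight $Jn/2$. Moving them to distinct applicants near $\sigma_{k+1}$ increases $\mathrm{SW}/c$ by at least $(3/8-o(1))Jny$. The relative gain is at least
$$\Big(\frac3{16\ln3}-o(1)\Big)\frac{\ln k}k,$$
uniformly in $n$, and $3/(16\ln3)>1/6$. For fixed large $k$, the gain in excess of $\frac{\ln k}{6k}\mathrm{SW}$, measured in units of $c$, grows linearly in $n$. It therefore exceeds $C$ for large $n$. ∎
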